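# The Harmonic Price of a Single Scenario Partition in Two-stage Stochastic Linear Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partition-based level decomposition collects coarse cuts from many scenario partitions, whereas a partition-based master problem uses only one. We ask how large one partition must be to match the lower bound given by all partitions with at most $L$ clusters together. We consider programs with finitely many scenarios, fixed and relatively complete recourse, a finite mean-value bound, and a polyhedral first-stage set of dimension $n$. For $L\ge2$, the worst-case answer is $(1+\frac12+\dots+\frac1{n+1})L+O(n\log n)$, and it is always of order $n+L\log(n+1)$. We also find the sharp coefficient of $L$ when only a given fraction of the improvement over the mean-value bound is required. As a consequence, if every first-stage point has its own small partition with error at most $\varepsilon$, then one moderately larger partition gives the optimal value within $\varepsilon$, whatever the number of scenarios and of dual extreme points.

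**Keywords:** Stochastic programming; scenario partitions; level decomposition; coarse cuts

## 1 Introduction

We study the two-stage stochastic linear program

$$z^*:=\min_{x\in X}\; c^{\mathsf T}x+\mathcal Q(x),\qquad \mathcal Q(x):=\sum_{i\in N}p_i\,Q(x;\xi_i). \tag{1}$$

Here $X$ is a polyhedron of dimension $n\ge1$, $N$ is a finite set of scenarios with probabilities $p_i>0$ and data $\xi_i=(h_i,T_i)$, and

$$Q(x;\xi_i):=\min_{y\ge0}\{q^{\mathsf T}y\mid T_ix+Wy\ge h_i\}=\max_{\lambda\in D}\lambda^{\mathsf T}r_i(x), \tag{2}$$

where $r_i(x):=h_i-T_ix$ and $D:=\{\lambda\ge0\mid W^{\mathsf T}\lambda\le q\}$. Since $W$ and $q$ are fixed, all scenarios share the dual set $D$. We write $E$ for its set of extreme points. Throughout, we assume that (2) is finite for all $x\in X$ and $i\in N$, and that the mean-value problem has a finite optimal value $z_1$.

Replacing each cluster of a partition $\mathcal P$ of $N$ by its average scenario gives a function $\mathcal Q_{\mathcal P}\le\mathcal Q$. The resulting *partition-based master problem* has a value $z(\mathcal P)\le z^*$, and $\mathcal P$ is called *sufficient* if equality holds. Aggregation bounds of this kind are classical [4, 21]. Algorithms that adapt the partition to the second-stage dual solutions were introduced in [10, 18], and [11, 16] treat general distributions and give conditions for a partition to be exact at a given point. For simple recourse, [18] bounds the size of a sufficient partition independently of $|N|$. For general fixed recourse with nondegenerate $D$, van Ackooij, de Oliveira and Song [20, Theorem 2.1] prove the bound $|E|+n$.

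The algorithms of [20] use partitions differently from [18]. A partition serves as an inexact oracle for a level method [8], and its linearizations, called *coarse cuts*, can stay in the model after the partition has changed. Related schemes appear in [14, 15]. If partitions are only refined, the last one dominates all earlier coarse cuts. If scenarios are re-clustered, as the K-means rule of [20] permits, the model may be stronger than any of the partitions behind it. This raises the following question.

> *If coarse cuts from many partitions, each with at most $L$ clusters, together prove a lower bound, how many clusters does a single partition need to prove the same bound?*

By duality, $n+1$ of the cuts are enough. The common refinement of their partitions works, but it can have $L^{n+1}$ clusters. The counting argument behind [20, Theorem 2.1] reduces this to $(n+1)L+n$. We show that the true coefficient of $L$ is only the harmonic number $H_n(1)$, where

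$$H_n(\alpha):=\sum_{s=0}^{n}\frac{\alpha}{n+1-\alpha s},\qquad \alpha\in(0,1]. \tag{3}$$

Our results are as follows.

- For $L\ge2$, the worst-case number of clusters needed to recover a fraction $\alpha$ of the cuts' improvement over $z_1$ is $H_n(\alpha)L+O(n\log(n+1))$. It is also within an absolute constant factor of $n+H_n(\alpha)L$ for all $n$, $L$ and $\alpha$ (Theorem 2.1).
- If each $x\in X$ has some partition with at most $L$ clusters and error at most $\varepsilon$ at $x$, then one partition with $O(n+L\log(n+1))$ clusters satisfies $z(\mathcal P)\ge z^*-\varepsilon$ (Corollary 2.1). Unlike the bound $|E|+n$, this applies at every accuracy and does not involve $|E|$, which can be exponential in the size of $W$. The older bound remains better when $L$ is close to $|E|$.
- A sequence of linear programs merges any given bundle of such cuts into one partition with at most $H_n(1)L+(n+1)(n+2)$ clusters, without loss in the bound (Algorithm 1). The smaller additive terms of Theorem 2.1 are existence results.

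Like the notion of sufficiency, these results concern optimal values rather than optimal solutions of the master problem.

Our tools are related to submodular optimization. At a fixed $x$, choosing the best partition is a segmentation problem [12], that is, a facility location problem whose facilities are dual vectors. We work with its multilinear extension [1, 5], where the constant $1-1/e$ is familiar. Rounding this extension for several objectives at once is studied in [3, 6, 19]. Those results are algorithmic and cover all monotone submodular functions, but they treat finitely many objectives and lose a factor $1-\varepsilon$ in each. We have one objective for every $x\in X$ and can afford no loss. Rounding by linear programming on blocks where the extension is affine, as in Section 3.2, is also used in [17]. Second-order conditions for concave penalties are known to control sparsity [7]. The eigenvalue count in Lemma 3.1, which is our main technical step, appears to be new.

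Section 2 sets up the notation and states the main theorem and its consequences. Section 3 proves the upper bounds, and Section 4 constructs the worst-case instances.

## 2 Partitions, cuts and pools of dual vectors

Put $k:=n+1$. For a cluster $P\subset N$, let $\pi_P:=\sum_{i\in P}p_i$ and $\xi_P^{\mathtt{av}}:=\sum_{i\in P}p_i\xi_i/\pi_P$. Then

$$\mathcal Q_{\mathcal P}(x):=\sum_{P\in\mathcal P}\pi_PQ(x;\xi_P^{\mathtt{av}})=\sum_{P\in\mathcal P}\max_{\lambda\in D}\lambda^{\mathsf T}\sum_{i\in P}p_ir_i(x),\qquad z(\mathcal P):=\min_{x\in X}c^{\mathsf T}x+\mathcal Q_{\mathcal P}(x).$$

### 2.1 Cuts of small order

A *cut of order $L$* is an affine function

$$\ell(x)=\sum_{i\in N}p_i\lambda_i^{\mathsf T}r_i(x),$$

where the vectors $\lambda_i\in D$ take at most $L$ distinct values. This covers every coarse cut of a partition with at most $L$ clusters. It also covers the fine and semi-coarse cuts of [20] that use at most $L$ dual vectors. Grouping the scenarios by the value of $\lambda_i$ gives a partition $\mathcal P$ with $|\mathcal P|\le L$ and $\ell\le\mathcal Q_{\mathcal P}$.

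The strongest model that can be built from such cuts, and its lower bound, are therefore

$$\mathcal Q_L(x):=\max_{|\mathcal P|\le L}\mathcal Q_{\mathcal P}(x),\qquad z_L:=\min_{x\in X}c^{\mathsf T}x+\mathcal Q_L(x). \tag{4}$$

On $X$, the function $\mathcal Q_L$ is the maximum of finitely many cuts of order $L$, namely those with all $\lambda_i\in E$. For $L=1$, (4) is the mean-value problem. In general

$$z_1\le\max_{|\mathcal P|\le L}z(\mathcal P)\le z_L\le z^*,$$

and the middle inequality is the minimax gap that we study.

### 2.2 Three elementary lemmas

The first lemma is a form of the Shapley–Folkman argument [2].

**Lemma 2.1** *Let $\ell_{ij}$, $i\in I$, $j\in J_i$, be finitely many affine functions such that $c^{\mathsf T}x+\sum_i\max_j\ell_{ij}(x)\ge\gamma$ on $X$. Then there are weights $w_{ij}\ge0$ with $\sum_jw_{ij}=1$ for each $i$, at most $|I|+n$ of them positive, such that $c^{\mathsf T}x+\sum_{i,j}w_{ij}\ell_{ij}(x)\ge\gamma$ on $X$.*

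*Proof.* The minimax theorem gives weights $\bar w$ with all the stated properties except the count. Consider the weights $w$ for which $\sum_{i,j}(w_{ij}-\bar w_{ij})\ell_{ij}$ is constant on $X$. They form a polytope in standard form with $|I|+n$ equations. The constant is affine in $w$ and vanishes at $\bar w$. A vertex that maximizes it has the required properties. □

We call a finite nonempty subset of $D$ a *pool*.

**Lemma 2.2** *Let $\Lambda$ be a pool such that $c^{\mathsf T}x+\sum_ip_i\max_{\lambda\in\Lambda}\lambda^{\mathsf T}r_i(x)\ge\gamma$ on $X$. Then some partition with at most $|\Lambda|+n$ clusters satisfies $z(\mathcal P)\ge\gamma$.*

*Proof.* Apply Lemma 2.1 with $I=N$, and set $\lambda_i:=\sum_{\lambda\in\Lambda}w_{i\lambda}\lambda\in D$. At most $n$ scenarios have more than one positive weight. Hence the $\lambda_i$ define a cut $\ell$ of order $|\Lambda|+n$ with $c^{\mathsf T}x+\ell(x)\ge\gamma$ on $X$. Group the scenarios by the value of $\lambda_i$. □

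Taking $\Lambda=E$ recovers the bound $|E|+n$ of [20], without nondegeneracy.

The next lemma is a classical majorization inequality [13]. We will use it for both the upper and the lower bound.

**Lemma 2.3** *Let $b_1\ge\dots\ge b_k\ge0$ and $a_1,\dots,a_k\ge0$. If $\prod_{s\le t}b_s\le\prod_{s\le t}a_s$ for all $t$, then $\sum_tb_t\le\sum_ta_t$.*

*Proof.* Let $m$ be the number of positive $b_t$, and put $b_{k+1}:=0$. Then $a_1,\dots,a_m>0$, and summation by parts gives

$$\sum_{t\le m}(a_t-b_t)\ge\sum_{t\le m}b_t\ln\frac{a_t}{b_t}=\sum_{t\le m}(b_t-b_{t+1})\sum_{s\le t}\ln\frac{a_s}{b_s}\ge0.\qquad\square$$

In both applications, one of the two sequences will be

$$b_t^*:=1-\frac{\alpha}{k-\alpha(t-1)},\qquad t=1,\dots,k.$$

It is nonnegative and nonincreasing, and it satisfies

$$\prod_{s\le t}b_s^*=1-\frac{\alpha t}{k},\qquad \sum_{t=1}^k(1-b_t^*)=H_n(\alpha). \tag{5}$$

### 2.3 The size of a single partition

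Let $K_\alpha(n,L)$ be the least integer $K$ such that every problem (1) with $\dim X=n$ has a partition with

$$|\mathcal P|\le K\qquad\text{and}\qquad z(\mathcal P)\ge z_1+\alpha(z_L-z_1). \tag{6}$$

**Theorem 2.1** *Let $n\ge1$, $L\ge2$, $\alpha\in(0,1]$, $k=n+1$ and $H=H_n(\alpha)$. Then*

$$\max\{HL-n,\;k\}\;\le\;K_\alpha(n,L)\;\le\;HL+\min\Big\{2\sqrt{kHL}+2k,\;\;k(4+\ln k)\Big\}. \tag{7}$$

*The upper bound also holds for $L=1$. The lower bound holds already for problems with one second-stage variable, a deterministic technology matrix and equally likely scenarios.*

In particular,

$$\tfrac13(HL+n)\le K_\alpha(n,L)\le2HL+3k,$$

and $K_\alpha(n,L)=(1+o(1))HL$ whenever $n/(HL)\to0$.

We prove the theorem in Sections 3 and 4, and first give three consequences. The first passes from accuracy at each point to sufficiency.

**Corollary 2.1** *Let $\varepsilon\ge0$. Suppose that for each $x\in X$ there is a partition $\mathcal P_x$ with $|\mathcal P_x|\le L$ and $\mathcal Q_{\mathcal P_x}(x)\ge\mathcal Q(x)-\varepsilon$. Then some partition with at most $K_1(n,L)$ clusters satisfies $z(\mathcal P)\ge z^*-\varepsilon$. If $\varepsilon=0$, the hypothesis is needed only near one optimal solution.*

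*Proof.* We have $\mathcal Q_L\ge\mathcal Q-\varepsilon$ on $X$, so $z_L\ge z^*-\varepsilon$. If $\mathcal Q_L=\mathcal Q$ near an optimal solution $x^*$, then $x^*$ is a local minimizer of the convex problem (4), so $z_L=z^*$. □

Section 4.1 shows that the harmonic factor is necessary here, even for $\varepsilon=0$.

The second consequence describes what is possible with no extra clusters.

**Corollary 2.2** *If $L>2k$, then some partition with at most $L$ clusters satisfies*

$$z(\mathcal P)-z_1\ge(1-e^{-\beta})(z_L-z_1),\qquad \beta:=\big(\sqrt{1-k/L}-\sqrt{k/L}\big)^2 .$$

*The fraction $1-e^{-\beta}$ tends to $1-1/e$ as $L/n\to\infty$, and no larger limit can be guaranteed uniformly in $n$. If $2\le L\le n$, no positive fraction can be guaranteed.*

*Proof.* For $\alpha<1$, (3) is a left Riemann sum of the increasing function $t\mapsto\alpha/(1-\alpha t)$ on $[0,1]$. Thus $H_n(\alpha)\le\ln\frac1{1-\alpha}$, with equality in the limit $n\to\infty$. For $\alpha=1-e^{-\beta}$, (7) gives

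$$K_\alpha(n,L)\le(\sqrt{\beta L}+\sqrt k)^2+k=L.$$

If $\alpha>1-1/e$, then $H_n(\alpha)>1$ for all large $n$. For each such $n$, (7) gives $K_\alpha(n,L)>L$ for all large $L$. The last claim follows from $K_\alpha(n,L)\ge k$. □

The third consequence concerns uncertainty driven by $d$ factors, which may enter both $h$ and $T$. A fixed grid combined with a Lipschitz estimate uses of the order of $\varepsilon^{-d}$ clusters. Corollary 2.1 halves this exponent, because the partition may now depend on $x$. The pointwise estimate below is Dudley's argument [9].

**Corollary 2.3** *Let $\xi_i=(h(\omega_i),T(\omega_i))$, where $h$ and $T$ are affine and $\omega_i\in[0,1]^d$. Let $\Gamma>0$. Suppose that for all $x\in X$ and $i\in N$, problem (2) has an optimal dual solution $\lambda_i$ for which the gradient of $\omega\mapsto\lambda_i^{\mathsf T}(h(\omega)-T(\omega)x)$ lies in $[-\Gamma,\Gamma]^d$. Then for every $\varepsilon>0$, some partition with at most*

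$$2H_n(1)\,\big\lceil\sqrt{2d\Gamma/\varepsilon}\,\big\rceil^d+3k$$

*clusters satisfies $z(\mathcal P)\ge z^*-\varepsilon$.*

*Proof.* Fix $x$. Denote the affine function in the hypothesis by $a_i$ and its gradient by $g_i$. Let $m:=\lceil\sqrt{2d\Gamma/\varepsilon}\rceil$. Divide $[-\frac12,\frac32]^d$ into $m^d$ equal cubes, and cluster the scenarios by the cube containing $y_i:=\omega_i+g_i/(2\Gamma)$.

Let $i$ and $l$ lie in the same cluster. Optimality of $\lambda_l$ gives $a_l(\omega_l)\ge a_i(\omega_l)$. Together with $u^{\mathsf T}v\le\frac14\|u+v\|^2$, this yields

$$a_i(\omega_i)-a_l(\omega_i)\le(g_i-g_l)^{\mathsf T}(\omega_i-\omega_l)\le\frac\Gamma2\|y_i-y_l\|^2\le\frac{2d\Gamma}{m^2}\le\varepsilon .$$

Using one vector $\lambda_l$ for each whole cluster therefore loses at most $\varepsilon$ at $x$. Apply Corollary 2.1 with $L=m^d$. □

## 3 Merging a bundle of cuts into one partition

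Averaging $k$ cuts scenario by scenario multiplies their numbers of clusters. We average them in another way. Each dual vector of each cut is retained with some probability, and each scenario uses the first retained vector offered to it. This reproduces the average cut in expectation, while few vectors are retained on average. We then remove the randomness without any loss, for all $x\in X$ at once.

### 3.1 Ingredients: random pools

Fix vectors $\lambda^0\in D$ and $\lambda^j\in D$ for $j$ in a finite set $J$, with $0\notin J$. For $S\subset J$ and $u\in[0,1]^J$, define

$$f_S(x):=c^{\mathsf T}x+\sum_{i\in N}p_i\max_{j\in S\cup\{0\}}(\lambda^j)^{\mathsf T}r_i(x),\qquad F(u,x):=\sum_{S\subset J}\mathbb P_u(S)f_S(x),$$

where $\mathbb P_u(S):=\prod_{j\in S}u_j\prod_{j\in J\setminus S}(1-u_j)$. Given a target $\gamma$, consider the compact set

$$U:=\{u\in[0,1]^J\mid F(u,x)\ge\gamma\ \text{ for all }x\in X\}.$$

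If $u\in U$ has support $S$, then $f_S\ge F(u,\cdot)\ge\gamma$ on $X$, because $f_S$ increases with $S$. Applying Lemma 2.2 to the pool $\{\lambda^j\mid j\in S\cup\{0\}\}$ gives

$$u\in U\quad\Longrightarrow\quad\text{some }\mathcal P\text{ has }\ z(\mathcal P)\ge\gamma\ \text{ and }\ |\mathcal P|\le|\operatorname{supp}u|+k. \tag{8}$$

It remains to find a point of $U$ with small support. We call an entry of $u$ *fractional* if it lies in $(0,1)$.

### 3.2 A merging algorithm

Let $\ell_1,\dots,\ell_k$ be cuts of order $L$. Let $J$ be the disjoint union of sets $J_1,\dots,J_k$, where $J_t$ indexes the at most $L$ dual vectors of $\ell_t$. Write $j_t(i)\in J_t$ for the index that $\ell_t$ assigns to scenario $i$.

Draw $S$ from $\mathbb P_u$. Let scenario $i$ use the first of $j_1(i),\dots,j_k(i)$ that belongs to $S$, or the index $0$ if there is none. The expected cut is

$$\ell_u(x):=\sum_{i\in N}p_i\Big[\sum_{t=1}^ku_{j_t(i)}\prod_{s<t}(1-u_{j_s(i)})\,\lambda^{j_t(i)}+\prod_{s=1}^k(1-u_{j_s(i)})\,\lambda^0\Big]^{\mathsf T}r_i(x).$$

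By construction, $c^{\mathsf T}x+\ell_u(x)\le F(u,x)$. Each scenario meets each set $J_t$ exactly once. Hence $\ell_u$ is affine in the block $(u_j)_{j\in J_t}$ when the other blocks are fixed.

**Algorithm 1** MERGING COARSE CUTS

**Step 0 (input).** Take $\alpha\in(0,1]$, a number $\bar z$, and finitely many cuts of order $L$ whose maximum $\check{\mathcal Q}$ satisfies $c^{\mathsf T}x+\check{\mathcal Q}(x)\ge\bar z$ on $X$. Set $\gamma:=(1-\alpha)z_1+\alpha\bar z$.

**Step 1 (mean-value cut).** Find $\lambda^0\in D$ such that $\ell_0(x):=(\lambda^0)^{\mathsf T}\sum_ip_ir_i(x)$ satisfies $c^{\mathsf T}x+\ell_0(x)\ge z_1$ on $X$.

**Step 2 (weights).** Select cuts $\ell_1,\dots,\ell_k$ from the bundle, repetitions allowed, and weights $0\le\mu_1\le\dots\le\mu_k$ summing to one, such that $c^{\mathsf T}x+\sum_t\mu_t\ell_t(x)\ge\bar z$ on $X$.

**Step 3 (thinning).** For $t=1,\dots,k$ and $j\in J_t$, set
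$$u_j:=\theta_t:=\frac{\alpha\mu_t}{1-\alpha(\mu_1+\dots+\mu_{t-1})}.$$

**Step 4 (block rounding).** For $t=1,\dots,k$ in turn, fix the entries of $u$ outside $J_t$. Replace those in $J_t$ by an optimal vertex of the linear program that minimizes $\sum_{j\in J_t}u_j$ over $[0,1]^{J_t}$ while leaving $\ell_u$ unchanged on $X$.

**Step 5 (partition).** Return the partition given by (8).

Steps 1 and 2 are possible by Lemma 2.1 with $|I|=1$. In Step 1, that lemma is applied to the cuts of order one defined by $E$, and $\lambda^0$ is the resulting convex combination of extreme points.

**Proposition 3.1** *After Step 4, $u$ belongs to $U$, has at most $k^2$ fractional entries, and satisfies $\sum_ju_j\le H_n(\alpha)L$. Consequently, Algorithm 1 returns a partition with $z(\mathcal P)\ge\gamma$ and $|\mathcal P|\le H_n(\alpha)L+k(k+1)$.*

*Proof.* The denominators in Step 3 are at least $\mu_k>0$, and $\theta_t\in[0,1]$. Telescoping gives

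$$\prod_{s\le t}(1-\theta_s)=1-\alpha\sum_{s\le t}\mu_s,\qquad \theta_t\prod_{s<t}(1-\theta_s)=\alpha\mu_t .$$

Thus $\ell_u=(1-\alpha)\ell_0+\alpha\sum_t\mu_t\ell_t$ after Step 3, and so $c^{\mathsf T}x+\ell_u(x)\ge\gamma$ on $X$. Step 4 preserves this inequality. Hence $u\in U$.

The weights are nondecreasing, so $\sum_{s\le t}\mu_s\le t/k$. By (5), $\prod_{s\le t}b_s^*\le\prod_{s\le t}(1-\theta_s)$ for all $t$. Lemma 2.3 then gives $\sum_t\theta_t\le H_n(\alpha)$. Therefore $\sum_ju_j\le H_n(\alpha)L$ after Step 3, and Step 4 does not increase this sum.

An affine function is determined on $X$ by $k$ values. Each linear program in Step 4 thus has $k$ equations besides its bounds, and a vertex has at most $k$ fractional entries. Finally, $|\operatorname{supp}u|\le\sum_ju_j+k^2$, and (8) applies. □

### 3.3 Reducing the number of fractional entries

Step 4 leaves up to $k$ fractional entries in each of $k$ blocks. To do better we must move all blocks together, and $F$ is not affine along such moves. We control its curvature by minimizing a concave function of $u$. For $a\ge0$, let

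$$\phi_a(s):=1-(1-s)^{1+a},\qquad\Phi_a(u):=\sum_{j\in J}\phi_a(u_j),\qquad\sigma(a):=\min_{u\in U}\Phi_a(u).$$

**Lemma 3.1** *Suppose that $U\neq\emptyset$ and $a>0$. Then $\sigma(a)$ is attained at a point of $U$ with at most $k(1+1/a)$ fractional entries.*

*Proof.* We penalize the constraint, replace the penalty by a smooth function, and count eigenvalues in the second-order optimality condition.

*Penalization.* For $\eta>0$ and $v\in[0,1]^J$, define

$$V(v):=\min_{x\in X}F(v,x)+\frac\eta2\|x\|^2,\qquad\Psi(v):=\Phi_a(v)+\frac1\eta\big(\gamma-V(v)\big)_+^3 .$$

The function $V$ is an infimum of continuous functions. Hence $\Psi$ is lower semicontinuous and has a minimizer $u^\eta$ on the cube. Since $\Psi=\Phi_a$ on $U$, we have $\Psi(u^\eta)\le\sigma(a)$. It follows that $\Phi_a(u^\eta)\le\sigma(a)$ and

$$F(u^\eta,x)+\frac\eta2\|x\|^2\ge\gamma-(\eta\,\sigma(a))^{1/3}\qquad\text{for all }x\in X.$$

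Every limit point of $u^\eta$ as $\eta\to0$ therefore lies in $U$ and attains $\sigma(a)$. The points with at most a given number of fractional entries form a closed set. So it suffices to fix $\eta$ and prove the bound for $u:=u^\eta$.

*A smooth minorant of $V$.* Let $\bar x$ attain $V(u)$. By the sum rule for subdifferentials, there are $g_S\in\partial f_S(\bar x)$, $S\subset J$, such that the polynomial map $g(v):=\sum_S\mathbb P_v(S)g_S$ satisfies

$$(g(u)+\eta\bar x)^{\mathsf T}(x-\bar x)\ge0\qquad\text{for all }x\in X.$$

Let $G(v):=F(v,\bar x)+\frac\eta2\|\bar x\|^2$. Let $\Pi$ be the orthogonal projection onto the $n$-dimensional linear space parallel to the affine hull of $X$. For $v$ in the cube and $x\in X$,

$$\begin{aligned}F(v,x)+\frac\eta2\|x\|^2&\ge G(v)+(g(v)+\eta\bar x)^{\mathsf T}(x-\bar x)+\frac\eta2\|x-\bar x\|^2\\&\ge G(v)+(g(v)-g(u))^{\mathsf T}(x-\bar x)+\frac\eta2\|x-\bar x\|^2\\&\ge G(v)-\frac1{2\eta}\big\|\Pi(g(v)-g(u))\big\|^2=:\tilde V(v).\end{aligned}$$

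Thus $\tilde V\le V$, with equality at $u$. Consequently, $u$ also minimizes $\tilde\Psi:=\Phi_a+\frac1\eta(\gamma-\tilde V)_+^3$ on the cube.

*Optimality conditions.* Let $I$ index the fractional entries of $u$. We may assume that $|I|>k$. Fix the other entries, and take all derivatives below with respect to those in $I$. The function $\tilde\Psi$ is twice continuously differentiable near $u$, and $\nabla\tilde V(u)=\nabla G(u)$. With $\kappa:=\frac3\eta(\gamma-V(u))_+^2\ge0$, the first-order condition is

$$\phi_a'(u_j)=\kappa\,\partial_jG(u),\qquad j\in I. \tag{9}$$

Consider the subspace

$$Z:=\{\delta\in\mathbb R^I\mid\nabla G(u)^{\mathsf T}\delta=0,\ \ \Pi\,g'(u)\delta=0\},$$

where $g'$ is the Jacobian of $g$. Its codimension is at most $1+n=k$. For $\delta\in Z$, the terms of the Hessian of $\tilde\Psi$ that contain $(\nabla G(u)^{\mathsf T}\delta)^2$ or $\|\Pi g'(u)\delta\|^2$ vanish. The second-order condition becomes

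$$\sum_{j\in I}\phi_a''(u_j)\delta_j^2-\kappa\,\delta^{\mathsf T}\nabla^2G(u)\,\delta\ge0,\qquad\delta\in Z. \tag{10}$$

*Eigenvalue count.* For real numbers $e_j$, $j\in J\cup\{0\}$, with maximum $\bar e$, we have

$$\max_{j\in S\cup\{0\}}e_j=\bar e-\int_{e_0}^{\bar e}\mathbf 1\big[S\cap\{j\in J\mid e_j>\tau\}=\emptyset\big]\,d\tau .$$

Apply this to each scenario with $e_j=(\lambda^j)^{\mathsf T}r_i(\bar x)$, and take expectations over $S$. We obtain coefficients $\rho_A\ge0$ such that

$$G(v)=\text{const}-\sum_{A\subset J}\rho_A\prod_{j\in A}(1-v_j).$$

Define the $I\times I$ matrix

$$M:=\kappa\sum_{A\subset J}\rho_A\prod_{j\in A}(1-u_j)\;\mathbf 1_{A\cap I}\mathbf 1_{A\cap I}^{\mathsf T}.$$

It is positive semidefinite. For distinct $j,l\in I$, differentiation at $u$ gives

$$\kappa\,\partial_jG=\frac{M_{jj}}{1-u_j},\qquad\kappa\,\partial^2_{jl}G=-\frac{M_{jl}}{(1-u_j)(1-u_l)},\qquad\partial^2_{jj}G=0.$$

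By (9), $M_{jj}=(1+a)(1-u_j)^{1+a}>0$. Hence $(1-u_j)^2\phi_a''(u_j)=-aM_{jj}$. With $s_j:=\delta_j/(1-u_j)$, inequality (10) now reads

$$s^{\mathsf T}Ms\ge(1+a)\sum_{j\in I}M_{jj}s_j^2,$$

and it holds on a subspace of codimension at most $k$.

The matrix with entries $M_{jl}/\sqrt{M_{jj}M_{ll}}$ is positive semidefinite and has trace $|I|$. By the Courant–Fischer theorem, at least $|I|-k$ of its eigenvalues are at least $1+a$. Therefore $(1+a)(|I|-k)\le|I|$, that is, $|I|\le k(1+1/a)$. □

### 3.4 Proof of the upper bound in Theorem 2.1

Apply Algorithm 1 with $\bar z=z_L$ to the finitely many cuts that define $\mathcal Q_L$. Then $\gamma$ is the target in (6). Put $B:=HL$. Proposition 3.1 gives $u^0\in U$ with $\sum_ju_j^0\le B$ and at most $k^2$ fractional entries.

Since $\phi_a\ge0$ and $\phi_a(1)=1$, any point $u$ has at most $\Phi_a(u)$ entries equal to one. Lemma 3.1 and (8) therefore give, for every $a>0$, a partition with $z(\mathcal P)\ge\gamma$ and

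$$|\mathcal P|\le\sigma(a)+k(1+1/a)+k. \tag{11}$$

Bernoulli's inequality gives $\phi_a(s)\le(1+a)s$, so $\sigma(a)\le(1+a)B$. Choosing $a=\sqrt{k/B}$ in (11) yields

$$|\mathcal P|\le B+2\sqrt{kB}+2k,$$

which is the first bound.

For the second bound, note that $\phi_0(s)=s$, that $\phi_a(0)$ and $\phi_a(1)$ do not depend on $a$, and that

$$\frac{\partial\phi_a(s)}{\partial a}=(1-s)^{1+a}\ln\frac1{1-s}\le\frac1{e(1+a)},\qquad0<s<1.$$

Evaluate $\Phi_{2a}$ at the minimizer of $\Phi_a$ provided by Lemma 3.1. Only its fractional entries contribute to the increase, so

$$\sigma(2a)\le\sigma(a)+k\Big(1+\frac1a\Big)\frac{a}{e(1+a)}=\sigma(a)+\frac ke .$$

Let $\nu:=\lceil\log_2k\rceil$ and $a_0:=2^{-\nu}\le1/k$. Evaluating $\Phi_{a_0}$ at $u^0$ gives $\sigma(a_0)\le B+k^2a_0/e\le B+k/e$. After $\nu$ doublings, $\sigma(1)\le B+(\nu+1)k/e$. Hence (11) with $a=1$ gives

$$|\mathcal P|\le B+3k+\frac{(2+\log_2k)\,k}{e}\le B+k(4+\ln k).\qquad\square$$

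## 4 Worst-case instances

In both instances below, $X=\{x\in\mathbb R^k_+\mid\sum_tx_t=1\}$, $c=0$, and the scenarios are equally likely. There is one second-stage variable, $q=1$, and $W$ is a column of ones. The recourse cost is thus the largest component of $h-Tx$, or zero if all components are negative.

### 4.1 The harmonic factor

Let $N=\{1,\dots,L\}^k$, and write $i=(i_1,\dots,i_k)$. The second stage has one row for each pair $(t,m)\in\{1,\dots,k\}\times\{1,\dots,L\}$, with

$$r_i(x)_{(t,m)}=x_t-|N|\cdot\mathbf 1[i_t\ne m].$$

Only the right-hand side is random.

For a cluster $P$, let $A(P)$ be the set of coordinates $t$ such that $i_t$ is constant on $P$. If some $i\in P$ has $i_t\ne m$, then the average of row $(t,m)$ over $P$ is at most $1-|N|/|P|\le0$. Therefore

$$\mathcal Q_{\mathcal P}(x)=\sum_{P\in\mathcal P}\pi_P\max\big(\{0\}\cup\{x_t\mid t\in A(P)\}\big),\qquad x\in X. \tag{12}$$

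In particular, $\mathcal Q(x)=\max_tx_t$, and $z_1=0$ because $L\ge2$. At any $x$, grouping the scenarios by a coordinate $t$ that maximizes $x_t$ gives an exact partition with $L$ clusters. Hence $\mathcal Q_L=\mathcal Q$ on $X$ and $z_L=z^*=1/k$.

**Proposition 4.1** *In this instance, $z(\mathcal P)\ge\alpha/k$ implies $|\mathcal P|\ge H_n(\alpha)L-n$.*

*Proof.* Apply Lemma 2.1 to (12) with $I=\mathcal P$, and evaluate the resulting inequality at the vertices of $X$. We obtain weights $w_{Pt}\ge0$, with $w_{Pt}=0$ unless $t\in A(P)$. At most $|\mathcal P|+n$ of them are positive, and

$$\sum_tw_{Pt}\le1\quad\text{for all }P,\qquad\sum_P\pi_Pw_{Pt}\ge\frac\alpha k\quad\text{for all }t.$$

Let $S_t\subset\{1,\dots,L\}$ be the set of values that $i_t$ takes on the clusters with $w_{Pt}>0$. Each such cluster contributes one value, so $\sum_t|S_t|\le|\mathcal P|+n$. Put $b_t:=1-|S_t|/L$, and relabel the coordinates so that $b_1\ge\dots\ge b_k$.

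Fix $t$. A cluster with $w_{Ps}>0$ for some $s\le t$ is contained in the event $\{i\mid i_s\in S_s\text{ for some }s\le t\}$. The coordinates of a random scenario are independent and uniform, so

$$\frac{\alpha t}k\le\sum_P\pi_P\sum_{s\le t}w_{Ps}\le1-\prod_{s\le t}b_s .$$

By (5), $\prod_{s\le t}b_s\le\prod_{s\le t}b_s^*$ for all $t$. Lemma 2.3 gives

$$|\mathcal P|+n\ge L\sum_t(1-b_t)\ge L\sum_t(1-b_t^*)=H_n(\alpha)L.\qquad\square$$

The same instance shows that convexity of $X$ is essential. Restrict $x$ to be binary, so that $X$ consists of the $k$ unit vectors. Then $z_L=z^*=1$. By (12), a sufficient partition must have $A(P)=\{1,\dots,k\}$ for all its clusters. It therefore has $L^{n+1}$ clusters, as many as the common refinement.

### 4.2 The additive term

Let $N=\{1,\dots,k\}$, and take $k$ second-stage rows with

$$r_i(x)_t=x_t-k\cdot\mathbf 1[i\ne t].$$

In a cluster with two or more scenarios, every row has a nonpositive average. Therefore

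$$\mathcal Q_{\mathcal P}(x)=\frac1k\sum_{\{i\}\in\mathcal P}x_i,\qquad x\in X.$$

It follows that $z_1=0$, and that $z(\mathcal P)=0$ unless all $k$ scenarios are singletons. On the other hand, the partitions $\{\{t\},N\setminus\{t\}\}$ show that

$$z_L\ge z_2\ge\min_{x\in X}\max_t\frac{x_t}{k}=\frac1{k^2}>0.$$

So (6) requires $k$ clusters for every $\alpha>0$ and $L\ge2$. Together with Proposition 4.1, this proves the lower bound in Theorem 2.1. □

## 5 Conclusions

For two-stage linear programs with fixed recourse and a polyhedral first stage, we have measured what a cutting-plane model gains by keeping coarse cuts from different partitions. In the worst case, one partition needs about $1+\frac12+\dots+\frac1{n+1}$ times as many clusters to give the same bound, provided that $L$ is large enough for the additive term to be negligible. To recover a fraction $\alpha<1$ of the improvement over the mean-value bound, the factor is at most $\ln\frac1{1-\alpha}$. With binary first-stage variables, the number of clusters needed can instead grow from $L$ to $L^{n+1}$.

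Two questions remain open. The first is whether the additive term $O(n\log n)$ in Theorem 2.1 can be reduced to $O(n)$. The second is whether the point in Lemma 3.1, or an adequate substitute, can be computed efficiently. That would give Algorithm 1 the guarantees of Theorem 2.1 in place of its quadratic additive term.
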